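\documentclass[11pt]{amsart}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{problem}{Problem $\mathbf{(H_\tau^n)}$}

\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\HP}{\mathbf{(H_\tau^n)}}

\title[Convexity for Herglotz problems with time delay]{Convexity and existence
for higher-order\\ variational problems of Herglotz type\\ with time delay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We find the condition that replaces Tonelli's convexity in higher-order
variational problems of Herglotz type with time delay. It is equivalent to
lower semicontinuity and, under growth assumptions, it yields minimizers.
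We then require it on all horizons, for Lagrangians in which the highest
derivatives enter through a separate term. For scalar trajectories it amounts
to convexity up to a null Lagrangian. From dimension two on this is false,
even for null Lagrangians with any finite number of delays. From dimension
three on the condition is algorithmically undecidable for polynomial
Lagrangians, and so is the solvability of the associated tracking problems.
\end{abstract}

\maketitle


\section{Introduction}

In the variational principle of Herglotz \cite{Herglotz}, the action of a
trajectory $x:[0,b]\to\R^m$ is the terminal value of the solution to a
differential equation:
\begin{equation}
\label{H1}
\tag{$H^1$}
\begin{gathered}
z(b)\longrightarrow\min,\\
\dot z(t)=L(t,x(t),\dot x(t),z(t)),\quad z(0)=\gamma.
\end{gathered}
\end{equation}
The existence theory for \eqref{H1} runs parallel to that of Tonelli for
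integral functionals. Its structural hypothesis is the convexity of $L$ in
$\dot x$: see Cannarsa, Cheng, Wang and Yan \cite{CCWY}.

Santos, Martins and Torres introduced a time delay in \eqref{H1}, first for
problems of order one \cite{SMT15} and then for problems of any order
\cite{SMT16}. In \cite{SMT16} they remove the delay by the method of Guinn
\cite{Guinn} and derive necessary conditions for an extremizer, which is
assumed to exist and to be piecewise smooth. For integral functionals with
a delayed derivative, lower semicontinuity and existence were studied by
Drakhlin and Stepanov \cite{DS} and by Ortiz and Wolenski \cite{OW}, among
others. For the relaxation of delayed controls see \cite{RV,Warga}.

Here we ask which notion of convexity belongs to the problem of
\cite{SMT16}, and whether it can be recognized from the Lagrangian. We
consider minimization, take the initial time to be zero, and write
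$$
X(t)=\left(x(t),\dots,x^{(n-1)}(t),
x(t-\tau),\dots,x^{(n-1)}(t-\tau)\right)\in\R^{2mn}.
$$
The class $PC^n$ consists of the $C^{n-1}$ functions whose $n$th derivative
is piecewise continuous, with finite one-sided limits.

\begin{problem}
{\itshape Given $0<\tau\le b$, $\gamma\in\R$ and
$\mu\in PC^n([-\tau,0];\R^m)$, minimize $z(b)$ among the admissible pairs,
that is, the pairs $x\in PC^n([-\tau,b];\R^m)$, $z\in PC^1([0,b];\R)$ with
\begin{gather*}
\dot z(t)=L\left(t,X(t),x^{(n)}(t),x^{(n)}(t-\tau),z(t)\right)
\quad\text{a.e. on }[0,b],\\
z(0)=\gamma,\qquad x=\mu\ \text{ on }[-\tau,0].
\end{gather*}
The Lagrangian $L=L(t,X,u,v,z)$ always satisfies}
\begin{itemize}
\item[(A1)] {\itshape $L$, $\partial_XL$ and $\partial_zL$ are continuous,
and $|\partial_zL|\le\Lambda$ for a constant $\Lambda$.}
\end{itemize}
{\itshape For the existence of minimizers we also use}
\begin{itemize}
\item[(A2)] {\itshape there are $p>1$, $c_0,C_0>0$ and a continuous function
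$\Phi(u,v)\ge1+|u|^p$ such that $L(t,X,u,v,0)\ge c_0\Phi(u,v)-C_0$ and, for
each $R>0$, $|L|+|\partial_XL|\le C_R\Phi(u,v)$ whenever $|X|,|z|\le R$.}
\end{itemize}
\end{problem}

We show that $z(b)$ is lower semicontinuous exactly when the Hamiltonian
of \cite{SMT16} is convex in the controls along every admissible pair.
If $L$ does not depend on $z$, this follows from Guinn's reduction and the
classical theory. In general, the Hamiltonian contains weights that change
with the oscillations of the trajectory, and another argument is needed.
For Lagrangians of the form
\begin{equation}
\label{split}
L=F(u,v)+\lambda(x)z+G(t,X),
\end{equation}
the condition holds for all horizons and histories exactly when all the sums
\begin{equation}
\label{chain}
S_N(w_1,\dots,w_N;w_0)=\sum_{j=1}^N\rho^{j-1}F(w_j,w_{j-1})
\end{equation}
are convex in $(w_1,\dots,w_N)$, where $\rho=e^{-\tau\inf\lambda}$.
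We call this property chain convexity. The obvious way to verify it is to
make $F$ convex by adding terms that telescope in \eqref{chain}, much as
polyconvexity \cite{Ball} uses null Lagrangians to verify quasiconvexity.
Our principal results say that the outcome depends on the dimension $m$:
\begin{itemize}
\item for $m=1$ this method always succeeds;
\item for $m\ge2$ it can fail, whatever the number of delays allowed in the
telescoping terms;
\item for $m\ge3$ no algorithm decides chain convexity, even for coercive
polynomials of degree at most $146$.
\end{itemize}
By contrast, Tonelli's condition is decidable for polynomials, by Tarski's
theorem.

The closest earlier results known to us are the following. Griewank and Toint
\cite{GT} studied when a fixed convex sum can be rewritten with locally convex
terms by shifting quadratic forms among them. Elbau \cite{Elbau} showed that
lower semicontinuity of double integrals of scalar functions means separate
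convexity up to an equivalent integrand. Deciding the convexity of a quartic
polynomial is NP-hard \cite{AOPT}, and the boundedness of all products of two
matrices is undecidable \cite{BT}. Our proofs borrow the available storage
function of Willems \cite{Willems}, the matrix coding of words of Paterson
\cite{Paterson}, and the use of lower-order terms to turn a failure of
semicontinuity into non-existence, as in \cite{BM}.

Section~\ref{sec:prelim} collects the results that we quote. In
Section~\ref{sec:main} we prove the criterion for lower semicontinuity
(Theorem~\ref{thm:lsc}), the existence theorem (Theorem~\ref{thm:exist}),
their versions for all horizons (Theorems~\ref{thm:chain} and
\ref{thm:track}), and the three statements above (Theorems~\ref{thm:scalar},
\ref{thm:vector} and \ref{thm:undec}). Section~\ref{sec:conc} mentions what
remains open.


\section{Preliminaries}
\label{sec:prelim}

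Let $I$ be a bounded interval and $\nu=(\nu_s)_{s\in I}$ a measurable family
of probability measures on $\R^d$. A sequence of measurable maps
$U_k:I\to\R^d$ \emph{generates} $\nu$ if
$$
\int_If(s,U_k(s))\,ds\longrightarrow\int_I\int f(s,w)\,d\nu_s(w)\,ds
$$
for every bounded $f$ that is measurable in $s$ and continuous in $w$.

\begin{theorem}[Young measures \cite{Pedregal,Warga}]
\label{thm:Young}
{\rm(a)} A bounded sequence in $L^p(I;\R^d)$, $1<p<\infty$, has a subsequence
$(U_k)$ that generates some $\nu$. This subsequence converges weakly in $L^p$
to the barycenter $s\mapsto\int w\,d\nu_s(w)$, and
$$
\int_I\int f(s,w)\,d\nu_s(w)\,ds\le\liminf_k\int_If(s,U_k(s))\,ds
$$
for every $f\ge0$ that is measurable in $s$ and continuous in $w$.

{\rm(b)} If all the $\nu_s$ are supported in one closed ball, then $\nu$ is
generated by step functions with values in that ball.
\end{theorem}

We also need two results on decidability.

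\begin{theorem}[Tarski \cite{Tarski}]
\label{thm:Tarski}
There is an algorithm that decides the truth of any first-order sentence over
$\R$ built from polynomial equations and inequalities with rational
coefficients.
\end{theorem}

\begin{theorem}[Post's correspondence problem for five pairs \cite{Neary}]
\label{thm:Post}
No algorithm decides, given pairs of words
$(\alpha_1,\beta_1),\dots,(\alpha_5,\beta_5)$ over a two-letter alphabet,
whether there is a nonempty sequence $i_1,\dots,i_l$ with
$\alpha_{i_1}\cdots\alpha_{i_l}=\beta_{i_1}\cdots\beta_{i_l}$.
\end{theorem}

Throughout, $\|\cdot\|$ is the supremum norm of a function or the operator
norm of a matrix. We identify a symmetric matrix $B$ with the quadratic form
$B[h]=h^TBh$, and $B\preceq B'$ means that $B'-B$ is positive semidefinite.
The canonical basis of $\R^m$ is $e_1,\dots,e_m$.


\section{Main results}
\label{sec:main}

The property that we characterize is the following.

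\begin{definition}[Lower semicontinuity of problem $\HP$]
Problem $\HP$ is lower semicontinuous if $z(b)\le\liminf_kz_k(b)$ for all
admissible pairs $(x_k,z_k)$ and $(x,z)$ such that $x_k\to x$ uniformly and
$\sup_k\|x_k^{(n)}\|<\infty$.
\end{definition}


\subsection{Reduction and relaxation}

As in \cite{Guinn,SMT16}, we group the instants that differ by multiples of
$\tau$. For $s\in(0,\tau)$ put
$$
t_j=s+(j-1)\tau,\qquad N=N(s)=\max\{j:t_j<b\},\qquad
w_0=\mu^{(n)}(s-\tau).
$$
Let $\Sigma$ be obtained from $(0,\tau)$ by deleting the discontinuities of
$w_0$ and any point congruent to $b$ modulo $\tau$. It is a finite union of
open intervals. On each of them $N$ is constant and $w_0$ is uniformly
continuous. A trajectory is determined by its \emph{ordinary control}
$$
U(s)=\left(x^{(n)}(t_1),\dots,x^{(n)}(t_N)\right),\quad s\in\Sigma,
$$
and admissible pairs correspond to piecewise continuous controls.

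Let $\nu=(\nu_s)_{s\in\Sigma}$ be a measurable family of probability measures
on $(\R^m)^{N(s)}$. For a function $f(t,u,v)$ we define $\langle\nu,f\rangle$
almost everywhere on $[0,b]$ by
$$
\langle\nu,f\rangle(t_j)=\int f(t_j,w_j,w_{j-1})\,d\nu_s(w_1,\dots,w_N).
$$

\begin{definition}[Relaxed control]
The family $\nu$ is a relaxed control if its supports are uniformly bounded,
or if (A2) is assumed and $\int_0^b\langle\nu,\Phi\rangle\,dt<\infty$.
An ordinary control $U$ is identified with the family of Dirac masses
$\delta_{U(s)}$.
\end{definition}

The barycenter $\bar\nu(s)=\int w\,d\nu_s(w)$ of a relaxed control is
integrable. Let $x_\nu$ be the trajectory with control $\bar\nu$ and history
$\mu$, and let $X_\nu$ be its vector of lower derivatives. Define $z_\nu$ by
\begin{equation}
\label{relaxed}
\dot z_\nu=\langle\nu,L(t,X_\nu,u,v,z_\nu)\rangle,\qquad z_\nu(0)=\gamma.
\end{equation}
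The right-hand side is $\Lambda$-Lipschitz in $z$ and integrable for $z=0$,
so there is a unique absolutely continuous solution on $[0,b]$. We set
\begin{gather}
J(\nu)=z_\nu(b),\qquad
\psi_\nu(t)=\exp\int_t^b\langle\nu,\partial_zL(r,X_\nu,u,v,z_\nu)\rangle\,dr,
\notag\\
\label{Ham}
H_s^\nu(w_1,\dots,w_N)=\sum_{j=1}^N\psi_\nu(t_j)\,
L\left(t_j,X_\nu(t_j),w_j,w_{j-1},z_\nu(t_j)\right).
\end{gather}
For an admissible pair, $\psi_\nu$ is the function $\psi_z$ of \cite{SMT16},
and \eqref{Ham} is the Hamiltonian of that paper with multipliers
$\psi_z(t_j)$, without its terms that are affine in the controls.

\begin{lemma}[Approximation]
\label{lem:approx}
{\rm(a)} If uniformly bounded ordinary controls $U_k$ generate $\nu$, then
$(X_{U_k},z_{U_k},\psi_{U_k})\to(X_\nu,z_\nu,\psi_\nu)$ uniformly on $[0,b]$.

{\rm(b)} For every relaxed control $\nu$ there are step functions $U_k$
for which the same convergence holds.
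\end{lemma}

\begin{proof}
For two relaxed controls $\nu$ and $\nu'$, Gronwall's inequality gives
$\|z_{\nu'}-z_\nu\|\le e^{\Lambda b}\|\varepsilon\|$, where
\begin{equation}
\label{eps}
\varepsilon(t)=\int_0^t\Bigl(\langle\nu',L(r,X_{\nu'},u,v,z_\nu)\rangle
-\langle\nu,L(r,X_\nu,u,v,z_\nu)\rangle\Bigr)dr.
\end{equation}

(a) Take $\nu'=U_k$. Since $U_k\rightharpoonup\bar\nu$, we have
$X_{U_k}\to X_\nu$ uniformly. Replacing $X_{U_k}$ by $X_\nu$ in \eqref{eps}
therefore causes an error that tends to zero. As $U_k$ generates $\nu$, the
functions \eqref{eps} tend to zero pointwise. They are uniformly Lipschitz,
so they tend to zero uniformly, and $z_{U_k}\to z_\nu$ uniformly. The same
reasoning, applied to the integrals of $\partial_zL$, now gives
$\psi_{U_k}\to\psi_\nu$ uniformly.

(b) For bounded supports, use (a) and Theorem~\ref{thm:Young}(b). Otherwise,
let $\nu^k$ be the image of $\nu$ under the map that fixes $w$ if $|w|\le k$
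and sends it to $0$ if $|w|>k$. The barycenters converge in $L^1$, so
$X_{\nu^k}\to X_\nu$ uniformly. Take $\nu'=\nu^k$ and write both terms of
\eqref{eps} as integrals with respect to $\nu$. By (A2), their integrands are
dominated by a multiple of $\Phi$. Dominated convergence gives
$z_{\nu^k}\to z_\nu$, and then $\psi_{\nu^k}\to\psi_\nu$, uniformly.
We finish with a diagonal sequence.
\end{proof}

\begin{lemma}[First variation]
\label{lem:var}
Let $\nu^0,\nu^1$ be relaxed controls and
$\nu^\theta=(1-\theta)\nu^0+\theta\nu^1$. Then $J(\nu^\theta)$ is
differentiable in $\theta\in[0,1]$, and
\begin{multline}
\label{var}
\frac{d}{d\theta}J(\nu^\theta)
=\int_\Sigma\int H_s^{\nu^\theta}\,d(\nu^1_s-\nu^0_s)\,ds\\
+\int_0^b\psi_{\nu^\theta}
\langle\nu^\theta,\partial_XL(t,X_{\nu^\theta},u,v,z_{\nu^\theta})\rangle
\cdot(X_{\nu^1}-X_{\nu^0})\,dt.
\end{multline}
\end{lemma}

\begin{proof}
Both $\nu^\theta$ and $X_{\nu^\theta}$ are affine in $\theta$. Thus
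$f(t,z,\theta)=\langle\nu^\theta,L(t,X_{\nu^\theta},u,v,z)\rangle$ is $C^1$ in
$(z,\theta)$ for almost every $t$. We have $|\partial_zf|\le\Lambda$ and, for
bounded $z$, the function $|f|+|\partial_\theta f|$ is dominated by an
integrable function of $t$. Hence the solution of $\dot z=f(t,z,\theta)$ is
differentiable in $\theta$, and its derivative $y$ solves
$\dot y=\partial_zf\,y+\partial_\theta f$, $y(0)=0$. It follows that
$y(b)=\int_0^b\psi_{\nu^\theta}\,\partial_\theta f\,dt$, which is \eqref{var}.
\end{proof}


\subsection{Lower semicontinuity and existence with time delay}

\begin{theorem}[Higher-order delayed Tonelli condition]
\label{thm:lsc}
Problem $\HP$ is lower semicontinuous if and only if $H^U_s$ is convex on
$(\R^m)^{N(s)}$ for every $s\in\Sigma$ and for the control $U$ of every
admissible pair.
\end{theorem}

\begin{proof}
Assume the convexity. By Lemma~\ref{lem:approx}(b), for every relaxed control
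$\nu$ the function $H_s^\nu$ is a pointwise limit of convex functions, hence
convex. Suppose that $\bar\nu$ is also a relaxed control, as is the case when
the supports are bounded. Apply Lemma~\ref{lem:var} with $\nu^0=\bar\nu$ and
$\nu^1=\nu$. The second integral in \eqref{var} vanishes, and the first is
nonnegative for every $\theta$ by Jensen's inequality. Therefore
\begin{equation}
\label{Jensen}
J(\bar\nu)\le J(\nu).
\end{equation}
Now let $x_k\to x$ uniformly, with uniformly bounded controls $U_k$. Pass to
a subsequence along which $z_k(b)$ tends to its lower limit and $U_k$
generates some $\nu$. Then $\bar\nu$ is the control of $x$, and
Lemma~\ref{lem:approx}(a) gives $\lim z_k(b)=J(\nu)\ge J(\bar\nu)=z(b)$.

Conversely, suppose that $H^U_{s_*}$ is not convex for some piecewise
continuous $U$ and some $s_*\in\Sigma$. Then there are $w',w''$, with midpoint
$\bar w$, such that
\begin{equation}
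\label{strict}
H^U_{s_*}(\bar w)>\tfrac12H^U_{s_*}(w')+\tfrac12H^U_{s_*}(w'').
\end{equation}
Let $V$ equal $\bar w$ on $I=(s_*-\delta,s_*+\delta)\subset\Sigma$ and $U$
elsewhere. As $\delta\to0$ these controls generate $U$. By
Lemma~\ref{lem:approx}(a) and continuity, we may fix $\delta$ so small that
\eqref{strict} holds for $H^V_s$ for all $s\in I$. Take $\nu^0=V$, and let
$\nu^1_s=\frac12(\delta_{w'}+\delta_{w''})$ on $I$ and $\nu^1_s=\nu^0_s$
elsewhere. All the $\nu^\theta$ have barycenter $V$, and \eqref{var} is
negative at $\theta=0$. So $J(\nu^\theta)<J(V)$ for some $\theta$.
Uniformly bounded step functions $U_k$ generating $\nu^\theta$ give admissible
pairs with $x_k\to x_V$ uniformly and $z_k(b)\to J(\nu^\theta)<J(V)$.
\end{proof}

The condition of Theorem~\ref{thm:lsc} holds if $L$ is convex in $(u,v)$, but
it is weaker (see Corollary~\ref{cor:cosh}). It still produces minimizers,
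and for analytic Lagrangians they lie in the class used in \cite{SMT16}.

\begin{theorem}[Existence and regularity of minimizers]
\label{thm:exist}
If {\rm(A2)} holds and problem $\HP$ is lower semicontinuous, then the infimum
of $z(b)$ over the admissible pairs is finite and is attained by a trajectory
$x\in W^{n,\infty}$. If, in addition, $L$ is real analytic in $(u,v)$ for
each fixed $(t,X,z)$, then $x\in PC^n$, so that problem $\HP$ has a minimizer.
In that case $x^{(n)}$ can jump only at points congruent modulo $\tau$ to $0$,
to $b$, or to a jump of $\mu^{(n)}$.
\end{theorem}

\begin{proof}
Along an admissible pair we can write $\dot z=L(t,X,u,v,0)+a(t)z$ with
$|a|\le\Lambda$. Consequently,
$$
J(U)\ge c_0e^{-\Lambda b}\int_0^b\langle U,\Phi\rangle\,dt
-e^{\Lambda b}(|\gamma|+C_0b).
$$
Thus the infimum $J_*$ is finite, and $\int_0^b\langle U_k,\Phi\rangle\,dt$ is
bounded along a minimizing sequence. In particular, $(U_k)$ is bounded in
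$L^p$. By Theorem~\ref{thm:Young}(a), we may assume that it generates a
relaxed control $\nu$ and that $X_{U_k}\to X_\nu$ uniformly.

The first step is to show that $J(\nu)\le J_*$. For $M>0$ let
$$
L^M=L-\max\{L(t,X,u,v,0)-M,\,0\},
$$
and let $J^M$ be the terminal value of \eqref{relaxed} with $L^M$ in place of
$L$. The function $L^M$ is continuous, $\Lambda$-Lipschitz in $z$, and bounded
for bounded $z$. Since $L^M\le L$, comparison for scalar differential
equations gives $J^M(U_k)\le J(U_k)$. The proof of Lemma~\ref{lem:approx}(a)
shows that $J^M(U_k)\to J^M(\nu)$. Indeed, replacing $X_{U_k}$ by $X_\nu$
changes the integrand by uniformly bounded functions, and these tend to zero
in measure because $(U_k)$ is bounded in $L^p$. Hence $J^M(\nu)\le J_*$.
Finally, $J^M(\nu)\to J(\nu)$ as $M\to\infty$, by Gronwall's inequality and
dominated convergence.

The second step is to pass to the barycenter $U=\bar\nu$. As in the proof of
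Theorem~\ref{thm:lsc}, $H^\nu_s$ is convex. By (A1) and (A2) there are
$c_1,C_1>0$, independent of $s$, with
\begin{equation}
\label{bounds}
c_1\sum_{j=1}^N\Phi(w_j,w_{j-1})-C_1\le H^\nu_s(w)
\le C_1\sum_{j=1}^N\Phi(w_j,w_{j-1}).
\end{equation}
Together with $H^\nu_s(U(s))\le\int H^\nu_s\,d\nu_s$, this gives
$\int_0^b\langle U,\Phi\rangle\,dt<\infty$. So \eqref{Jensen} applies, and
$J(U)\le J_*$. By Lemma~\ref{lem:approx}(b), $J\ge J_*$ on all relaxed
controls. Hence $J(U)=J_*$, and $U$ is optimal among relaxed controls.

The third step is regularity. Let $V$ equal a constant $w$ on a measurable
subset $B$ of a component of $\Sigma$, and $U$ elsewhere. We have
$$
X_V(t)-X_U(t)=\int_0^b\mathcal K(t,r)\bigl(x_V^{(n)}-x_U^{(n)}\bigr)(r)\,dr,
$$
where the blocks of $\mathcal K$ are the identity matrix multiplied by
$\mathbf 1_{r<t}(t-r)^l/l!$ or by $\mathbf 1_{r<t-\tau}(t-\tau-r)^l/l!$, with
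$0\le l<n$. By (A2), $\partial_XL$ is integrable along $U$, so
$$
\phi(r)=\int_0^b\psi_U(t)\,\mathcal K(t,r)^T\partial_XL\,dt
$$
is continuous. Put $K_s(w)=H_s^U(w)+\sum_j\phi(t_j)\cdot w_j$.
Lemma~\ref{lem:var}, with $\nu^0=U$, $\nu^1=V$ and $\theta=0$, gives
$$
\int_B\bigl(K_s(w)-K_s(U(s))\bigr)ds\ge0.
$$
Letting $B$ vary and $w$ range over a countable dense set, we see that $U(s)$
minimizes $K_s$ for almost every $s$. The bounds \eqref{bounds} hold for
$H^U_s$ too, and show that the minimizers of $K_s$ are bounded uniformly in
$s$. Thus $x_U\in W^{n,\infty}$.

Lastly, suppose that $L$ is analytic in $(u,v)$. The function
$(s,w)\mapsto K_s(w)$ extends continuously to $s$ in the closure of each
component of $\Sigma$. For every such $s$, $K_s$ is convex, analytic and
superlinear. It is strictly convex, since an analytic function that is affine
on a segment is affine on the whole line through it. Its minimizer is
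therefore unique and, being bounded, continuous in $s$ on that closure.
This proves the remaining assertions.
\end{proof}


\subsection{Arbitrary horizons and chain convexity}

From now on $\tau$ and $\gamma$ are fixed and $L$ has the form \eqref{split}.
Here $F$ is continuous, $\lambda\in C^1(\R^m;\R)$ is bounded and is evaluated
at $x(t)$, and $G$ and $\partial_XG$ are continuous for $t\ge0$. Hypothesis
(A1) is then satisfied.

\begin{definition}[Chain convexity]
Let $\rho>0$. A continuous function $F:\R^m\times\R^m\to\R$ is $\rho$-chain
convex if the sum $S_N(\,\cdot\,;w_0)$ in \eqref{chain} is convex on
$(\R^m)^N$ for all $N\ge1$ and $w_0\in\R^m$. It is coercive if
$F(u,v)\ge c|u|^2-C$ for some $c,C>0$.
\end{definition}

Although the weights in \eqref{Ham} vary with the trajectory, only one number
matters when all horizons are considered.

\begin{theorem}[Lower semicontinuity on all horizons]
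\label{thm:chain}
Problem $\HP$ with Lagrangian \eqref{split} is lower semicontinuous for all
$b\ge\tau$ and all $\mu$ if and only if $F$ is $\rho$-chain convex for
$\rho=e^{-\tau\inf\lambda}$.
\end{theorem}

\begin{proof}
Up to a constant, $H^U_s(w)=\sum_j\psi_U(t_j)F(w_j,w_{j-1})$, and
$$
\frac{\psi_U(t_{j+1})}{\psi_U(t_j)}
=\exp\left(-\int_{t_j}^{t_{j+1}}\lambda(x(t))\,dt\right)\le\rho.
$$
So $\psi_U(t_j)=a_j\rho^{j-1}$ with $a_1\ge\dots\ge a_N>a_{N+1}:=0$.
Summing by parts, we find that $H_s^U$ differs by a constant from
$\sum_{k=1}^N(a_k-a_{k+1})S_k$. This is convex if $F$ is $\rho$-chain convex,
and Theorem~\ref{thm:lsc} applies.

Conversely, fix $N$, $w_0$ and $x_*\in\R^m$. Take $b=N\tau$,
$\mu^{(n)}\equiv w_0$, $s=\tau/2$, and an admissible trajectory equal to $x_*$
on $[\tau/2,b]$. By Theorem~\ref{thm:lsc}, the sum \eqref{chain} is convex
when $\rho$ is replaced by $e^{-\tau\lambda(x_*)}$. Now let
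$\lambda(x_*)\to\inf\lambda$.
\end{proof}

Chain convexity is also necessary for existence, in the following sense.

\begin{theorem}[Solvability of tracking problems]
\label{thm:track}
Let $F$ be real analytic and coercive, let $\lambda\in\R$ and
$\rho=e^{-\lambda\tau}$. Problem $\HP$ for the equation
\begin{equation}
\label{track}
\dot z(t)=F\bigl(x^{(n)}(t),x^{(n)}(t-\tau)\bigr)+|x(t)-r(t)|^2+\lambda z(t)
\end{equation}
has a minimizer for all $b\ge\tau$, all $\mu$ and all $r\in C([0,b];\R^m)$
if and only if $F$ is $\rho$-chain convex.
\end{theorem}

\begin{proof}
Hypothesis (A2) holds with $p=2$ and $\Phi=1+(F+C)/c$. So sufficiency follows
from Theorems~\ref{thm:chain} and \ref{thm:exist}.

Suppose that $S=S_N(\,\cdot\,;w_0)$ is not convex, and take $b=N\tau$ and
$\mu^{(n)}\equiv w_0$. Choose $\bar w$ with $S^{**}(\bar w)<S(\bar w)$, where
$S^{**}$ is the convex envelope. As $S$ is continuous and superlinear,
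$S^{**}(\bar w)=\int S\,d\sigma$ for a finitely supported probability measure
$\sigma$ with barycenter $\bar w$. Let $\pi=(\pi_1,\dots,\pi_N)$ be a
subgradient of $S^{**}$ at $\bar w$. Then $\sigma$ is concentrated on the
minimizers of $S(w)-\pi\cdot w$, and $\bar w$ is not one of them.

Take $\chi\in C_c^\infty(0,\tau)$ equal to $1$ on an open interval $I$, and
put $K_s(w)=S(w)-\chi(s)\pi\cdot w$. Let $\nu_s=\sigma$ for $s\in I$. For the
other $s$, let $\nu_s$ be the Dirac mass at the lexicographically least
minimizer of $K_s$. This family is measurable and has uniformly bounded
supports. Define $\zeta\in C_c^\infty((0,b);\R^m)$ and the continuous target
$r$ by
$$
\zeta(s+(j-1)\tau)=e^{-\lambda s}\chi(s)\pi_j,\qquad
r(t)=x_\nu(t)+\tfrac12(-1)^ne^{\lambda t}\zeta^{(n)}(t).
$$
We solve the linear equation \eqref{track} and use
$(-1)^n\int_0^b\zeta^{(n)}\cdot x\,dt=\int_0^b\zeta\cdot x^{(n)}dt$.
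For every admissible pair we obtain
$$
e^{-\lambda b}z(b)=C_*
+\int_0^\tau e^{-\lambda s}\bigl(K_s(U(s))-\min K_s\bigr)ds
+\int_0^be^{-\lambda t}|x-x_\nu|^2dt,
$$
with $C_*$ independent of the pair. Both integrals are nonnegative, and both
tend to zero along uniformly bounded step functions that generate $\nu$.
They cannot vanish together: if $x=x_\nu$, then $U=\bar w$ almost everywhere
on $I$, and the first integral is positive. So the infimum is not attained.
\end{proof}


\subsection{Null Lagrangians and scalar trajectories}

Let $k\ge1$ and let $g:(\R^m)^k\to\R$ be continuous. Put
$$
F_g(w_0,\dots,w_k)=F(w_k,w_{k-1})-\rho\,g(w_1,\dots,w_k)+g(w_0,\dots,w_{k-1}).
$$
The added terms telescope:
\begin{multline}
\label{tele}
\sum_{j=1}^N\rho^{j-1}F_g(w_{j-k},\dots,w_j)=S_N(w_1,\dots,w_N;w_0)\\
-\rho^Ng(w_{N-k+1},\dots,w_N)+g(w_{1-k},\dots,w_0).
\end{multline}
For constant $\lambda$ they thus form a null Lagrangian with delays
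$\tau,\dots,k\tau$: their contribution to $z(b)$ depends only on an initial
and a final segment of the trajectory.

\begin{definition}[Convexifiability]
The function $F$ is $\rho$-convexifiable with memory $k$ if $F_g$ is convex
for some continuous $g:(\R^m)^k\to\R$.
\end{definition}

If $g$ can be taken convex as well, then \eqref{tele} shows that $F$ is
$\rho$-chain convex. For $m=1$ the converse holds, with memory one.

\begin{theorem}[Structure of scalar chain convex functions]
\label{thm:scalar}
A continuous $F:\R\times\R\to\R$ is $\rho$-chain convex if and only if there
is a convex $g:\R\to\R$ such that $F(u,v)-\rho g(u)+g(v)$ is convex on $\R^2$.
\end{theorem}

\begin{proof}
Only necessity remains to be proved. Suppose first that $F\in C^2$, and define
$$
V(w_0,h_0)=\sup\left\{-\sum_{j=1}^N\rho^{j-1}
D^2F(w_j,w_{j-1})[h_j,h_{j-1}]\right\}\in[0,\infty],
$$
where the supremum is over $N\ge0$ and all real $w_j,h_j$ with $1\le j\le N$.
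Chain convexity says that $V(w_0,0)=0$. Separating the first term of the sum,
we get
\begin{equation}
\label{DP}
V(v,h')\ge-D^2F(u,v)[h,h']+\rho V(u,h).
\end{equation}
Let $q(u)=V(u,1)$. It is lower semicontinuous, as a supremum of continuous
functions. The choice $h=1$, $h'=0$ in \eqref{DP} gives
\begin{equation}
\label{qbound}
0\le\rho q(u)\le\partial_u^2F(u,0),
\end{equation}
so $q$ is locally bounded. By homogeneity $V(u,h)=q(u)h^2$, and \eqref{DP}
becomes
\begin{equation}
\label{Ric}
D^2F(u,v)[h,h']-\rho q(u)h^2+q(v)h'^2\ge0\quad\text{for all }u,v,h,h'.
\end{equation}
Let $g(u)=\int_0^u(u-a)q(a)\,da$. This function is convex. On each line in
$\R^2$, the function $F(u,v)-\rho g(u)+g(v)$ has a locally Lipschitz
derivative, and its second derivative is almost everywhere given by the
left-hand side of \eqref{Ric}. It is therefore convex.

If $F$ is only continuous, let $F_\epsilon$ be its convolution with
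$\eta_\epsilon(u)\eta_\epsilon(v)$, where $\eta_\epsilon$ is a standard
mollifier. The sum \eqref{chain} for $F_\epsilon$ is the convolution of $S_N$
with $\prod_{j=0}^N\eta_\epsilon(w_j)$, so $F_\epsilon$ is $\rho$-chain
convex. Let $g_\epsilon$ be the corresponding function. It vanishes at $0$
and, by \eqref{qbound},
$$
\rho|g_\epsilon'(u)|\le\partial_uF_\epsilon(R,0)-\partial_uF_\epsilon(-R,0)
\quad\text{for }|u|\le R.
$$
The right-hand side stays bounded as $\epsilon\to0$, because the functions
$F_\epsilon(\cdot,0)$ are convex and locally uniformly bounded. By the
Arzel\`a--Ascoli theorem a subsequence of $g_\epsilon$ converges locally
uniformly, and its limit has the required properties.
\end{proof}

The next example shows how the delay and the Herglotz term interact.
The function $F$ in it is convex only for $|\kappa|\le1$.

\begin{corollary}
\label{cor:cosh}
Let $m=1$ and $F(u,v)=u^4+v^4+u^2+2\kappa uv+v^2$. All the tracking problems
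\eqref{track} have minimizers if and only if
$$
|\kappa|\le\cosh\left(\frac{\tau\max\{\lambda,0\}}{2}\right).
$$
\end{corollary}

\begin{proof}
The function $F$ is $\rho$-chain convex exactly when
$\kappa^2\le(1-\rho a)(1+a)$ for some $a\in[0,1/\rho]$. For necessity use
\eqref{Ric} at $u=v=0$, with $a=q(0)/2$. For sufficiency take $g(u)=au^2$.
The maximum of $(1-\rho a)(1+a)$ is $1$ if $\rho\ge1$, and it is
$(1+\rho)^2/(4\rho)=\cosh^2(\lambda\tau/2)$ if $\rho<1$.
Now apply Theorem~\ref{thm:track}.
\end{proof}


\subsection{Vector trajectories}

Our two negative results rest on one construction. We prescribe the Hessian
of a polynomial at finitely many points, in such a way that no other point
matters for chain convexity.

\begin{lemma}[Polynomials with prescribed least Hessians]
\label{lem:poly}
Let $E\subset\R^d$ have $k\ge1$ elements and let $B_a$, $a\in E$, be symmetric
$d\times d$ matrices. There is a polynomial $f$ of degree at most $4k+2$
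such that $D^2f(a)=B_a$ for $a\in E$ and
\begin{equation}
\label{dom}
\text{for each }y\in\R^d\text{ there is }a\in E\text{ with }
D^2f(y)\succeq B_a+|y-a|^2I.
\end{equation}
In particular, $f(y)\ge|y|^2-C$ for some $C$. If the data are rational, then
such an $f$ with rational coefficients can be computed from them.
\end{lemma}

\begin{proof}
Choose $\ell\in\mathbb Q^d$ such that the numbers $\ell\cdot a$, $a\in E$, are
distinct. Let
$\omega_a(y)=\prod_{a'\in E\setminus\{a\}}(\ell\cdot(y-a'))^4$, and let $T_a$
be the cubic Taylor polynomial at $a$ of $B_a[y-a]/(2\omega_a(y))$. The
polynomial $f_0=\sum_aT_a\omega_a$ has degree at most $4k-1$, and
$f_0(y)=\frac12B_a[y-a]+O(|y-a|^4)$ near each $a\in E$. Put
$$
\Pi(y)=(1+|y|^2)^k\prod_{a\in E}|y-a|^2.
$$
There is a constant $C'$ such that, if $a$ is a point of $E$ nearest to $y$,
\begin{equation}
\label{f0}
\|D^2f_0(y)-B_a\|+|y-a|^2\le C'\Pi(y).
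\end{equation}
Near $E$ this follows from the expansion of $f_0$, at infinity from a
comparison of degrees, and in between from compactness.

We now build a convex polynomial that absorbs this error. Let
$$
\ell_i=(1,i,\dots,i^{d-1}),\qquad1\le i\le(d-1)(k+2)+1.
$$
Any $d$ of these vectors form a basis. Hence there is $\delta\in(0,1]$ such
that, for each $h\in\R^d$, the inequality $|\ell_i\cdot h|\ge\delta|h|$ fails
for at most $d-1$ indices. Define $P(y)=\sum_ip_i(\ell_i\cdot y)$, where
$$
p_i''(s)=(1+s^2)^k\prod_{a\in E}(s-\ell_i\cdot a)^2,\qquad p_i(0)=p_i'(0)=0.
$$
Then $\deg P\le4k+2$, and $D^2P$ vanishes on $E$. Given $y$ and $h$, some
index $i$ satisfies the above inequality simultaneously for the $k+2$ vectors
$h$, $y$ and $y-a$, $a\in E$. As all the $p_i''$ are nonnegative,
$$
D^2P(y)[h]\ge p_i''(\ell_i\cdot y)(\ell_i\cdot h)^2
\ge\delta^{4k+2}\,\Pi(y)|h|^2.
$$
By \eqref{f0}, $f=f_0+KP$ satisfies \eqref{dom} for all large $K$.

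Property \eqref{dom} gives $D^2f\succeq4I$ outside a ball, and integration
along rays yields $f(y)\ge|y|^2-C$. For rational data, $f_0$ and $P$ are
rational and explicit. A suitable $K$ is found by testing \eqref{dom} for
$K=1,2,\dots$ with Theorem~\ref{thm:Tarski}.
\end{proof}

The Hessians that we prescribe are of a special kind.

\begin{definition}[Letters and words]
A letter is a triple $\sigma=(A,R,c)$, where $A$ and $R$ are $m\times m$
matrices, $R$ is symmetric positive definite, $c\in\R^m$, and $A=0$ or $c=0$.
Its quadratic form on $\R^m\times\R^m$ is
$$
Q_\sigma(\xi,\xi')=R^{-1}[\xi-A\xi']-(c\cdot\xi')^2.
$$
With a word $\sigma_1\cdots\sigma_N$, where $\sigma_j=(A_j,R_j,c_j)$, we
associate a quadratic form on $(\R^m)^N$ and a sequence of matrices:
\begin{gather*}
\mathcal Q[\xi]=\sum_{j=1}^NQ_{\sigma_j}(\xi_j,\xi_{j-1}),\qquad\xi_0=0,\\
W_0=0,\qquad W_j=A_jW_{j-1}A_j^T+R_j.
\end{gather*}
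The word is nonnegative if $\mathcal Q\succeq0$.
\end{definition}

\begin{lemma}[Nonnegative words]
\label{lem:word}
A word is nonnegative if and only if $W_{j-1}[c_j]\le1$ for $j=1,\dots,N$.
If all the $c_j$ vanish, then $\mathcal Q$ is positive definite and $W_N$ is
the last diagonal block of $\mathcal Q^{-1}$.
\end{lemma}

\begin{proof}
The vectors $\eta_j=R_j^{-1/2}(\xi_j-A_j\xi_{j-1})$ are linear coordinates on
$(\R^m)^N$. Write $\xi_j=C_j\eta$. Since
$\xi_j=A_j\xi_{j-1}+R_j^{1/2}\eta_j$ and $\xi_{j-1}$ depends only on
$\eta_1,\dots,\eta_{j-1}$, induction gives $C_jC_j^T=W_j$. With
$a_j=C_{j-1}^Tc_j$ we have
$$
\mathcal Q[\xi]=|\eta|^2-\sum_{j=1}^N(a_j\cdot\eta)^2,\qquad
|a_j|^2=W_{j-1}[c_j].
$$
Let $i<j$ and $c_i\ne0$. Then $A_i=0$, so $\xi_{j-1}$ depends only on
$\eta_i,\dots,\eta_{j-1}$, whereas $\xi_{i-1}$ depends only on
$\eta_1,\dots,\eta_{i-1}$. Thus the $a_j$ are pairwise orthogonal, and the
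first assertion follows. If all the $c_j$ vanish and $\xi=C\eta$, then
$\mathcal Q^{-1}=CC^T$, which gives the second.
\end{proof}

Suppose that a letter $\sigma(a)$ is attached to each point $a$ of a finite
set $E\subset\R^m\times\R^m$. We call \emph{associated polynomial} a
polynomial $F$ given by Lemma~\ref{lem:poly} for
\begin{equation}
\label{Ba}
B_a[h,h']=Q_{\sigma(a)}(h,\rho^{-1/2}h').
\end{equation}
It is coercive. Put $\xi_j=\rho^{(j-1)/2}h_j$. By \eqref{dom}, for any
$w_0,\dots,w_N$ there is a word in the letters $\sigma(a)$ such that
\begin{equation}
\label{transfer}
D^2S_N(w_1,\dots,w_N;w_0)[h]\ge\mathcal Q[\xi]
\quad\text{for all }h\in(\R^m)^N,
\end{equation}
the Hessian being taken in $(w_1,\dots,w_N)$. If all the points
$(w_j,w_{j-1})$ lie in $E$, then equality holds for the word with
$\sigma_j=\sigma(w_j,w_{j-1})$.

\begin{theorem}[Null Lagrangians do not suffice]
\label{thm:vector}
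For every $m\ge2$ and $\rho>0$ there is a coercive polynomial $F$ on
$\R^m\times\R^m$ that is $\rho$-chain convex and is not $\rho$-convexifiable
with any memory.
\end{theorem}

\begin{proof}
Let $\Omega=e_1e_2^T+e_2e_1^T$. Attach letters to five points as follows,
and let $F$ be an associated polynomial:
\begin{gather*}
\sigma(0,0)=\left(\tfrac12I,\tfrac34I,0\right),\qquad
\sigma(0,\pm e_1)=\left(0,I\pm\tfrac12\Omega,0\right),\\
\sigma(e_i,0)=(0,I,e_i),\quad i=1,2.
\end{gather*}
By induction, in any word all the diagonal entries of all the $W_j$ are at
most $1$. By Lemma~\ref{lem:word} every word is nonnegative, and by
\eqref{transfer} $F$ is $\rho$-chain convex.

Suppose that $F_g$ is convex for a continuous $g$ on $(\R^m)^k$. Then
\eqref{tele}, with $N=k$, is convex in $(w_{1-k},\dots,w_k)$. Freeze first the
variables of index at most $0$, and then, separately, those of positive index.
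After relabelling, we find that for all $u,v\in\R^m$ the functions
\begin{equation}
\label{two}
S_k(w;v)-\rho^kg(w)\qquad\text{and}\qquad F(u,w_k)+g(w)
\end{equation}
are convex in $w=(w_1,\dots,w_k)$. Take $v=\pm e_1$ and $u=e_1,e_2$, mollify
\eqref{two} in $w$, and compute Hessians at $w=0$. The Hessians of the
mollifications of $\rho^kg$ are bounded from above and from below, so a
subsequence converges. Let $\Gamma$ be the limit, expressed in the variables
$\xi$. By \eqref{Ba} and the case of equality in \eqref{transfer},
\begin{equation}
\label{sandwich}
f_if_i^T\preceq\Gamma\preceq\mathcal Q_\pm,\qquad i=1,2,
\end{equation}
where $f_i=(0,\dots,0,e_i)\in(\R^m)^k$ and $\mathcal Q_\pm$ is the form of the
word $\sigma(0,\pm e_1)\,\sigma(0,0)^{k-1}$.

For these two words $W_k=I\pm\delta\Omega$, with $\delta=\frac12\,4^{1-k}$.
Put $\xi^{\pm,i}=\mathcal Q_\pm^{-1}f_i$. Lemma~\ref{lem:word} gives
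$$
\mathcal Q_\pm[\xi^{\pm,i}]=f_i\cdot\xi^{\pm,i}=1,\qquad
f_2\cdot\xi^{+,1}=\delta,\qquad f_1\cdot\xi^{-,2}=-\delta.
$$
By \eqref{sandwich}, the positive semidefinite form $\Gamma-f_if_i^T$ vanishes
at $\xi^{\pm,i}$. Its matrix therefore annihilates that vector, that is,
$\Gamma\xi^{\pm,i}=f_i$. The symmetry of $\Gamma$ now yields
$$
\delta=\xi^{+,1}\cdot\Gamma\xi^{-,2}=\xi^{-,2}\cdot\Gamma\xi^{+,1}=-\delta,
$$
a contradiction.
\end{proof}


\subsection{Undecidability}

After Theorem~\ref{thm:vector} one may look for some other way of verifying
chain convexity. For $m\ge3$ no effective one covers all cases.

\begin{theorem}[Undecidability of the delayed Tonelli condition]
\label{thm:undec}
Fix $m\ge3$, $n\ge1$, $\tau>0$ and $\lambda\in\R$ such that
$\rho=e^{-\lambda\tau}$ is rational. No algorithm decides, given a coercive
polynomial $F$ on $\R^m\times\R^m$ with rational coefficients and degree at
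most $146$, whether the following equivalent properties hold:
\begin{itemize}
\item[(i)] $F$ is $\rho$-chain convex;
\item[(ii)] problem $\HP$ with $L=F(u,v)+\lambda z$ is lower semicontinuous
for all $b$ and $\mu$;
\item[(iii)] the tracking problem \eqref{track} has a minimizer for all $b$,
$\mu$ and $r$.
\end{itemize}
\end{theorem}

\begin{proof}
The equivalence is contained in Theorems~\ref{thm:chain} and \ref{thm:track}.
Consider an instance of the problem in Theorem~\ref{thm:Post}, over the
alphabet $\{1,2\}$. Let $|\alpha|$ be the length of a word $\alpha$, and let
$\operatorname{val}\alpha$ be the integer that it represents in base $3$, with
value $0$ for the empty word. The map $\operatorname{val}$ is injective.
For a sequence $\omega=i_1\cdots i_l$ of indices put
$$
y(\omega)=\begin{pmatrix}
\operatorname{val}(\alpha_{i_1}\cdots\alpha_{i_l})\\
\operatorname{val}(\beta_{i_1}\cdots\beta_{i_l})\\1\end{pmatrix},
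\qquad
M_i=\begin{pmatrix}
3^{|\alpha_i|}&0&\operatorname{val}\alpha_i\\
0&3^{|\beta_i|}&\operatorname{val}\beta_i\\0&0&1\end{pmatrix}.
$$
If $m>3$, complete these vectors and matrices with zeros. Then
$M_iy(\omega)=y(\omega i)$. Let $\Delta[y]=y_3^2-(y_1-y_2)^2$. Since the
entries of $y(\omega)$ are integers, a nonempty $\omega$ is a solution of the
instance if and only if $\Delta[y(\omega)]>0$.

Fix an index $\iota\in\{1,\dots,5\}$ and put $c=y(\iota)/|y(\iota)|$. Choose a
rational $\epsilon>0$ with $\rho\epsilon^2\operatorname{tr}(M_i^TM_i)<1$ for
all $i$. We use six letters:
\begin{gather*}
\mathsf s_0=\left(0,\ I+\tfrac13\Delta,\ c\right),\\
\mathsf s_i=\left(\sqrt\rho\,\epsilon M_i^T,\
I-\rho\epsilon^2M_i^TM_i,\ 0\right),\quad i=1,\dots,5.
\end{gather*}
Their second entries are positive definite, because $\Delta\succeq-2I$ and by
the choice of $\epsilon$.

We claim that all words in these letters are nonnegative if and only if no
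solution begins with $\iota$. Consider a word
$\mathsf s_{i_1}\cdots\mathsf s_{i_N}$. By Lemma~\ref{lem:word}, it is
nonnegative exactly when $(W_{j-1}-I)[c]\le0$ at every position $j$ with
$i_j=0$. We have $W_0-I=-I$ and
$$
W_l-I=\begin{cases}
\frac13\Delta&\text{if }i_l=0,\\[2pt]
\rho\epsilon^2M_{i_l}^T(W_{l-1}-I)M_{i_l}&\text{if }i_l\ne0.
\end{cases}
$$
If no index before position $j$ is zero, then $W_{j-1}-I\preceq0$ and the
condition holds. Otherwise, let $l<j$ be the last position with $i_l=0$.
Then $(W_{j-1}-I)[c]$ is a positive multiple of
$$
\Delta[M_{i_{l+1}}\cdots M_{i_{j-1}}y(\iota)]
=\Delta[y(\iota\,i_{j-1}\cdots i_{l+1})].
$$
This is positive exactly when $\iota\,i_{j-1}\cdots i_{l+1}$ is a solution.
Every sequence beginning with $\iota$ arises in this way, which proves the
claim.

Let $E=\{(ie_1,i'e_1):i,i'\in\{0,\dots,5\}\}$, and attach the letter
$\mathsf s_i$ to the point $(ie_1,i'e_1)$. The forms \eqref{Ba} are rational,
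since $cc^T$ is rational and the factor $\sqrt\rho$ cancels. By
Lemma~\ref{lem:poly} we can compute an associated polynomial $F_\iota$ with
rational coefficients and degree at most $4\cdot36+2=146$. If all words are
nonnegative, then $F_\iota$ is $\rho$-chain convex by \eqref{transfer}.
Conversely, each word gives equality in \eqref{transfer} at the points $w_0=0$
and $w_j=i_je_1$. Hence $F_\iota$ is $\rho$-chain convex if and only if no
solution begins with $\iota$.

An algorithm for (i), applied to $F_1,\dots,F_5$, would therefore contradict
Theorem~\ref{thm:Post}.
\end{proof}

The theorem includes the classical first-order delayed functionals, and the
interval may be kept fixed.

\begin{corollary}
No algorithm decides, given a polynomial $F$ on $\R^3\times\R^3$ with rational
coefficients, whether the functional
$$
\int_0^1F(\dot x(t),\dot x(t-\tau))\,dt
$$
is lower semicontinuous for all delays $\tau\in(0,1]$ and all histories.
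\end{corollary}

\begin{proof}
Here $\psi_U\equiv1$ and $H^U_s=S_{N(s)}(\,\cdot\,;w_0)$ with $\rho=1$.
Every $N$ occurs, for $\tau=1/N$. By Theorem~\ref{thm:lsc} the property in
question is $1$-chain convexity, and Theorem~\ref{thm:undec} applies with
$\lambda=0$.
\end{proof}

\begin{remark}
For each fixed $N$, Theorem~\ref{thm:Tarski} decides whether
$S_N(\,\cdot\,;w_0)$ is convex for all $w_0$. So a failure of chain convexity
can always be detected, and Theorem~\ref{thm:undec} has two further
consequences. First, the least $N$ at which failure occurs is not bounded by
any computable function of $F$. Second, no recursively enumerable set of chain
convex polynomials contains all the chain convex polynomials considered in
that theorem. Hence every sufficient condition that is verified by a finite,
mechanically checkable certificate misses some of them.
\end{remark}


\section{Conclusion}
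\label{sec:conc}

The Hamiltonian that was introduced in \cite{SMT16} to obtain necessary
conditions also governs lower semicontinuity and existence for problem $\HP$.
For the Lagrangians \eqref{split}, its convexity on all horizons is a
condition on $F$ in which the Herglotz term appears only through the number
$e^{-\tau\inf\lambda}$. Null Lagrangians account for this condition if and
only if $m=1$, and it is undecidable for $m\ge3$.

We have not determined whether chain convexity of polynomials is decidable for
$m=2$, or even for $m=1$, where the function $g$ of Theorem~\ref{thm:scalar}
is defined by a supremum over chains of all lengths. We also made no attempt
to lower the degree $146$, and it would be interesting to know whether
undecidability already occurs for quartic Lagrangians.


\begin{thebibliography}{99}

\bibitem{AOPT}
A. A. Ahmadi, A. Olshevsky, P. A. Parrilo\ and\ J. N. Tsitsiklis,
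{\it NP-hardness of deciding convexity of quartic polynomials and related
problems}, Math. Program. {\bf 137} (2013), 453--476.

\bibitem{Ball}
J. M. Ball,
{\it Convexity conditions and existence theorems in nonlinear elasticity},
Arch. Rational Mech. Anal. {\bf 63} (1977), 337--403.

\bibitem{BM}
J. M. Ball\ and\ F. Murat,
{\it $W^{1,p}$-quasiconvexity and variational problems for multiple integrals},
J. Funct. Anal. {\bf 58} (1984), 225--253.

\bibitem{BT}
V. D. Blondel\ and\ J. N. Tsitsiklis,
{\it The boundedness of all products of a pair of matrices is undecidable},
Systems Control Lett. {\bf 41} (2000), 135--140.

\bibitem{CCWY}
P. Cannarsa, W. Cheng, K. Wang\ and\ J. Yan,
{\it Herglotz' generalized variational principle and contact type
Hamilton--Jacobi equations},
in {\it Trends in Control Theory and Partial Differential Equations},
Springer INdAM Ser., Vol.~32, Springer, 2019, 39--67.
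{\tt arXiv:1804.03411}

\bibitem{DS}
M. E. Drakhlin\ and\ E. Stepanov,
{\it On weak lower semi-continuity for a class of functionals with deviating
argument}, Nonlinear Anal. {\bf 28} (1997), 2005--2015.

\bibitem{Elbau}
P. Elbau,
{\it Sequential lower semi-continuity of non-local functionals},
preprint, 2011. {\tt arXiv:1104.2686}

\bibitem{GT}
A. Griewank\ and\ Ph. L. Toint,
{\it On the existence of convex decompositions of partially separable
functions}, Math. Programming {\bf 28} (1984), 25--49.

\bibitem{Guinn}
T. Guinn,
{\it Reduction of delayed optimal control problems to nondelayed problems},
J. Optimization Theory Appl. {\bf 18} (1976), 371--377.

\bibitem{Herglotz}
G. Herglotz,
{\it Ber\"uhrungstransformationen},
Lectures at the University of G\"ottingen, 1930.

\bibitem{Neary}
T. Neary,
{\it Undecidability in binary tag systems and the Post correspondence problem
for five pairs of words},
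in {\it STACS 2015}, LIPIcs, Vol.~30, Schloss Dagstuhl, 2015, 649--661.

\bibitem{OW}
N. Ortiz\ and\ P. Wolenski,
{\it An existence theorem for neutral variational problems of Bolza},
J. Math. Anal. Appl. {\bf 289} (2004), 260--265.

\bibitem{Paterson}
M. S. Paterson,
{\it Unsolvability in $3\times3$ matrices},
Studies in Appl. Math. {\bf 49} (1970), 105--107.

\bibitem{Pedregal}
P. Pedregal,
{\it Parametrized measures and variational principles},
Birkh\"auser, Basel, 1997.

\bibitem{RV}
J. F. Rosenblueth\ and\ R. B. Vinter,
{\it Relaxation procedures for time delay systems},
J. Math. Anal. Appl. {\bf 162} (1991), 542--563.

\bibitem{SMT15}
S. P. S. Santos, N. Martins\ and\ D. F. M. Torres,
{\it Variational problems of Herglotz type with time delay:
DuBois--Reymond condition and Noether's first theorem},
Discrete Contin. Dyn. Syst. {\bf 35} (2015), 4593--4610.
{\tt arXiv:1501.04873}

\bibitem{SMT16}
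S. P. S. Santos, N. Martins\ and\ D. F. M. Torres,
{\it Higher-order variational problems of Herglotz type with time delay},
Pure Appl. Funct. Anal. {\bf 1} (2016), 291--307.
{\tt arXiv:1603.04034}

\bibitem{Tarski}
A. Tarski,
{\it A decision method for elementary algebra and geometry},
2nd ed., University of California Press, Berkeley, 1951.

\bibitem{Warga}
J. Warga,
{\it Optimal control of differential and functional equations},
Academic Press, New York, 1972.

\bibitem{Willems}
J. C. Willems,
{\it Dissipative dynamical systems. I. General theory},
Arch. Rational Mech. Anal. {\bf 45} (1972), 321--351.

\end{thebibliography}
\end{document}
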